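\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Bb}{\mathbb B}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\ka}{\kappa}
\newcommand{\be}{\beta}
\newcommand{\pf}[1]{\bigskip\noindent{\bf #1.}\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Posterior Robustness in Nonlinear Regression\\ with Any Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorems on outlier rejection in Bayesian regression with super heavy-tailed errors have concerned linear predictors, and most of them limit the number of outliers.
We remove both restrictions.
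Under the prior conditions of Hamura (2023), the posterior is robust in almost every direction, for any number of outliers and any regression function of polynomial growth that is definable in an o-minimal structure, such as a neural network.
This follows from bounds on the set of directions in which robustness fails.
With $\ell$ outliers and a finite $\ka$th moment of the signal-to-noise ratio, that set has Hausdorff dimension at most $\ell+1-\ka$ in a general regression model and at most $\ell-\ka$ in a tame one.
Both bounds are sharp.

\par\vspace{4mm}
{\it Key words and phrases:\ Bayes, Hausdorff dimension, nonlinear regression, o-minimal structure, posterior robustness, super heavy-tailed distribution.}
\end{abstract}

\section{Introduction}
A statistician who fits a regression model seldom knows which responses are gross errors.
One would therefore like the posterior to forget an observation of its own accord once it is far enough from the rest.
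This property, posterior robustness, goes back to Dawid (1973) and O'Hagan (1979); see O'Hagan and Pericchi (2012) for a review.
When the scale is unknown it requires very heavy tails, and Desgagn\'e (2015) obtained it for location-scale models with log-regularly varying errors.

For linear regression with $p$ coefficients and $\ell$ outliers, Gagnon et al.\ (2020) proved robustness given at least $\ell+2p-1$ nonoutliers.
Hamura et al.\ (2022) and Hamura (2023) require $\ell+p$, the latter for heavy-tailed priors with no negative moment of the scale.
Gagnon (2025) requires $\ell$, for light-tailed priors on the coefficients.
The count has been dispensed with in two other linear models: one whose outlier component does not involve the parameters (Hamura et al., 2024), and a multivariate one in which the coefficients have a prior moment of order above one (Hamura et al., 2025).
We know of no corresponding theorem for general nonlinear regression functions.
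The usual proofs count the data points that a hyperplane can pass near, and this is of no help for a model flexible enough to interpolate the whole sample.

In this paper we measure the set of directions along which diverging outliers are not rejected.
We prove sharp bounds on its dimension in general regression models, which may be nonlinear, heteroscedastic or infinite-dimensional.
As a consequence, the main theorem of Hamura (2023) holds with no condition on the number of outliers, and it extends, under the same priors and for almost all data and directions, to a large class of nonlinear models.
A condition on the number of outliers serves only to make an already negligible set of directions empty.

Section \ref{sec:model} sets up the model.
Section \ref{sec:conditions} states the theorems and relates them to earlier ones, and Section \ref{sec:proof} derives them from two lemmas.
The second lemma, which contains the use of o-minimality, is proved in the Appendix.
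The Supplementary Material collects the facts we need about the error density.

\section{The Model}\label{sec:model}
Let $\theta$ range over a measurable space $\Theta$ with prior $\Pi$.
Given $\theta$, the observations are independent with
\[
y_i\sim f\big((y_i-\mu_i(\theta))/\si_i(\theta)\big)/\si_i(\theta),\qquad i\in I=\{1,\dots,n\},
\]
where $\mu_i\colon\Theta\to\Rb$ and $\si_i\colon\Theta\to(0,\infty)$ are measurable.
Split $I$ into nonempty sets $\Kc$ (nonoutliers) and $\Lc$ (outliers), and put $\ell=|\Lc|$.
The vector $y_\Kc$ is fixed, and $Q$ denotes the posterior given $y_\Kc$, which is always assumed proper.
As in Desgagn\'e (2015), the outliers move along a line,
\[
y_\Lc=a+\om b,\qquad a\in\Rb^{\Lc},\quad b\in\Bb=(\Rb\setminus\{0\})^{\Lc},\quad\om\to\infty.
\]

The full posterior has density $\prod_{i\in\Lc}r_i/D(y_\Lc)$ with respect to $Q$, where
\[
r_i=\frac{f((y_i-\mu_i)/\si_i)}{\si_if(y_i)},\qquad D(y_\Lc)=\int\prod_{i\in\Lc}r_i\,dQ.
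\]
For the error densities considered below, $r_i\to1$ at every $\theta$ as $|y_i|\to\infty$.
So the usual requirement that $p(\theta|y)\to p(\theta|y_\Kc)$ at each $\theta$ is equivalent to $D(a+\om b)\to1$, and by Scheff\'e's lemma it implies convergence in total variation.
In this case we call the posterior \emph{robust along} $(a,b)$.
We call it \emph{uniformly robust} if $D(y_\Lc)\to1$ as $\min_{i\in\Lc}|y_i|\to\infty$ in any manner.

We study two sets of exceptional directions:
\begin{align*}
B_a&=\{b\in\Bb: \text{the posterior is not robust along }(a,b)\},\\
B^*&=\{b\in\Bb: \{a: b\in B_a\}\text{ is not a Lebesgue null set}\}.
\end{align*}
Both are cones, that is, invariant under multiplication by positive numbers.
We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=-\infty$.
A cone in $\Bb$ of dimension less than one is empty.

Fix an o-minimal expansion of $(\Rb,+,\cdot,\exp)$.
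\emph{Definable} will mean definable in it, with real parameters.
By Wilkie (1996), one may take $(\Rb,+,\cdot,\exp)$ itself.
Every function built in finitely many steps from arithmetic, $\exp$, $\log$ and case distinctions by inequalities is definable.
We use the following standard facts, which come from the monotonicity and $C^1$ cell decomposition theorems (van den Dries, 1998, Chapters 3, 4 and 7).
\begin{itemize}
\item[(D1)] Definable sets are Borel. Definability is preserved by first-order constructions, such as suprema, limits and interiors.
\item[(D2)] The members of a definable family of subsets of $\Rb$ are unions of a bounded number of points and intervals. A definable function $(0,\infty)\to[0,\infty]$ has a limit in $[0,\infty]$ at infinity.
\item[(D3)] A nonempty definable subset of $\Rb^\ell$ has an integer dimension $m$. It contains the graph of a continuous map from a nondegenerate compact box in some $m$ coordinates to the other $\ell-m$ coordinates. If $m<\ell$, it is null and nowhere dense.
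\end{itemize}
The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\theta$ or $\om$.

\section{Conditions for Posterior Robustness}\label{sec:conditions}
Throughout, $f$ is a positive bounded density such that both functions $\lambda_\pm(z)=zf(\pm z)$ are slowly varying at $+\infty$ and, for some $z_0>0$,
\begin{equation}\label{eq:dec}
\lambda_\pm(v)\le C\lambda_\pm(u)\qquad(v\ge u\ge z_0).
\end{equation}
This covers all positive bounded densities with log-Pareto tails, symmetric or not, and in particular the one used by Hamura (2023),
\begin{equation}\label{eq:LP}
f(z)=\frac{\gamma/2}{(1+|z|)\{1+\log(1+|z|)\}^{1+\gamma}},\qquad\gamma>0.
\end{equation}

The first theorem keeps the prior conditions of that paper unchanged.
Let $e_1,\dots,e_p$ be the unit vectors of $\Rb^p$, and put $b_i=0$ for $i\in\Kc$.

\begin{thm}\label{thm:main}
Let $\theta=(\be,\si)\in\Rb^p\times(0,\infty)$ and $\si_i=\si$.
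Let each $\mu_i$ be a definable function of $\be$ with $|\mu_i(\be)|\le C(1+\|\be\|)^C$.
Suppose that the prior has a proper density and that, for some $\rho,\nu,M>0$,
\begin{equation}\label{eq:prior}
\int\si^\rho\,d\Pi<\infty,\qquad p(\be|\si)\le M\prod_{k=1}^p\frac{1}{\si(1+|\be_k|/\si)^{1+\nu}}.
\end{equation}
Then, whatever the values of $|\Kc|$, $\ell$ and $p$, the following hold for almost every $y_\Kc$.
\begin{itemize}
\item[\rm(i)] For every $a$, the posterior is robust along $(a,b)$ for all $b$ outside a definable cone of dimension at most $\ell-1$.
\item[\rm(ii)] If $0\le\ka_0\le|\Kc|$ and
\begin{equation}\label{eq:control}
\max_{i\in\Lc}|\mu_i(\be)|^{\ka_0}\le C\prod_{i\in\Kc}(1+|\mu_i(\be)|)\qquad(\be\in\Rb^p),
\end{equation}
then $B^*$ lies in a definable cone of dimension less than $\ell-\ka_0$. In particular, $B^*=\emptyset$ if $\ka_0\ge\ell-1$.
\end{itemize}
Suppose now that $\mu_i=x_i^\top\be$ and that any $p$ of the vectors $x_i$ $(i\in\Kc)$, $e_1,\dots,e_p$ are linearly independent.
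Then the following hold for every $y_\Kc$ for which $Q$ is proper.
\begin{itemize}
\item[\rm(iii)] $B^*$ lies in a definable cone of dimension at most $\ell-|\Kc|-\min(\nu,\rho)$. In particular, $B^*=\emptyset$ if $|\Kc|\ge\ell-1$.
\item[\rm(iv)] The posterior is robust along $(a,b)$ for every $a$, provided that
\begin{itemize}
\item[\rm(G1)] any $p$ of the vectors $x_1,\dots,x_n,e_1,\dots,e_p$ are linearly independent;
\item[\rm(G2)] any $p+1$ of the vectors $(x_i,b_i)$ and $(e_k,0)$ are linearly independent unless their last coordinates all vanish.
\end{itemize}
\end{itemize}
\end{thm}

Theorem 3.1 of Hamura (2023) treats the linear model with density (\ref{eq:LP}) under (\ref{eq:prior}) and $|\Kc|\ge\ell+p$.
Its covariates are assumed to be continuous variables.
That assumption enters its proof through Lemma 4.1 of that paper, whose hypotheses include (G1) and (G2); for a given $b$, both hold for almost every design.
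Part (iv) thus contains that theorem and shows that its bound on $\ell$ can be deleted.
Part (iii) says what a bound on $\ell$ is needed for, namely outliers that are aligned with the design.

The main new statements are (i) and (ii).
They apply, for example, to any finite neural network built from affine maps and ReLU, logistic, $\tanh$ or softmax units, with $\be$ the vector of weights.
The inputs are arbitrary, $p$ may exceed $n$, and the weights may have Cauchy or heavier tails.
Even if the network can fit all the outliers exactly and they outnumber the other observations, they are rejected in an open dense set of directions of full measure.

The next theorem gives the underlying bounds for the general model of Section \ref{sec:model}. Put
\[
R=\max_{i\in\Lc}\max(1,|\mu_i|,\si_i),\qquad Z=\max_{i\in\Lc}\max(1,|\mu_i|/\si_i).
\]
Thus $Z$ is the signal-to-noise ratio at the outlying observations.
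We call the model \emph{tame with envelope} $g$ if $\Theta\subset\Rb^d$, the functions $\mu_i,\si_i$ $(i\in\Lc)$ and $g\colon\Theta\to[0,\infty)$ are definable, $Q(d\theta)\le g(\theta)\,d\theta$ on $\{R>R_0\}$ for some $R_0\ge1$, and
\begin{equation}\label{eq:tame}
\int V^\delta g\,d\theta<\infty\quad\text{for some }\delta>0,\qquad\text{where }V=\max(R,Z,\|\theta\|,g).
\end{equation}
Here $\delta$ may be arbitrarily small, so $g$ may have heavy polynomial tails and integrable poles of power type.

\begin{thm}\label{thm:dim}
Let $\ka>0$.
\begin{itemize}
\item[\rm(i)] In an arbitrary model, suppose that $\int_{R>R_0}(R^\delta+Z^\ka)\,dQ<\infty$ for some $\delta>0$ and $R_0\ge1$. Then
\[
\dim B_a\le\ell+1-\ka\qquad\text{for every }a.
\]
If $\ka>\ell$, the posterior is uniformly robust.
\item[\rm(ii)] In a tame model with $\int Z^\ka g\,d\theta<\infty$, every $B_a$ lies in a definable cone of dimension at most $\ell-\ka$. If $\ka>\ell-1$, the posterior is uniformly robust.
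\item[\rm(iii)] In a tame model with $\int R^\ka g\,d\theta<\infty$, the set $B^*$ lies in a definable cone of dimension at most $\ell-\ka$.
\end{itemize}
\end{thm}

Part (ii) with $\ka=\delta$ shows that \emph{every} tame model is robust in almost every direction.
Part (i) needs neither a density nor a finite-dimensional parameter.
If $\Pi$ is proper, it suffices to check its moment condition under $\Pi$, since by Tonelli's theorem it then holds under $Q$ for almost every $y_\Kc$.
For instance, let $\mu_i=\si F(x_i)$ and $\si_i=\si$, where $\si$ has a finite moment of some positive order and $F$ is an independent Student-$t$ process with $\nu$ degrees of freedom.
Then $\dim B_a\le\ell+1-\nu$ for almost every $y_\Kc$.

The closest earlier result without a bound on $\ell$ is Theorem 2 of Hamura et al.\ (2025).
It gives robustness along almost every path in a multivariate linear model with a particular normal scale mixture as error law.
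For a scalar response, its condition is that $(1+\|\be\|^{1+\eta})(1+\si^\eta)(1+1/\si)$ has finite prior mean for some $\eta>0$.
This is comparable to the case $\ka>1$ of part (i).
Part (ii) lowers the required order from above one to above zero, which is what allows the priors (\ref{eq:prior}).
Under the priors of Gagnon (2025), $R$ has a finite mean and $Z$ has all moments under $Q$.
So for log-regularly varying errors, part (i) removes the condition $|\Kc|\ge\ell$ from his theorem and gives uniform robustness.
On the other hand, we do not treat multivariate responses, or posteriors under which $Z$ has no positive moment, as can happen with the prior $1/\si$ allowed by Gagnon et al.\ (2020).

The last theorem shows that the bounds cannot be improved, and that the gain of one dimension from tameness is real.

\begin{thm}\label{thm:sharp}
Let $f$ be given by {\rm(\ref{eq:LP})}.
\begin{itemize}
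\item[\rm(i)] For every $\ka\in[1,\ell]$, there is a model with $\int(R^\ka+Z^\ka)\,dQ<\infty$ and $\dim B_a=\ell+1-\ka$ for all $a$.
\item[\rm(ii)] For every $\ka\in(0,\ell-1]$, there is a tame model with $\int(R^\ka+Z^\ka)g\,d\theta<\infty$ and $\dim B_a=\dim B^*=\lfloor\ell-\ka\rfloor$ for all $a$.
\item[\rm(iii)] Let $|\Kc|\le\ell-2$. For every $p$ and every linear model satisfying {\rm(G1)}, there is a prior satisfying {\rm(\ref{eq:prior})} with $B^*\ne\emptyset$. If $p=\ell-|\Kc|-1$, there is one with $\dim B^*=\ell-|\Kc|-1$.
\item[\rm(iv)] Let $p=\ell=1$ and $\mu_i(\be)=\be-\sin\be$. There is a prior satisfying {\rm(\ref{eq:prior})} with $B_a=\Bb$ for all $a$, whenever $Q$ is proper. Hence definability cannot be replaced by analyticity in Theorem \ref{thm:main}.
\end{itemize}
\end{thm}

\section{Proofs of the Theorems}\label{sec:proof}
For $i\in\Lc$, let
\[
w_i=\frac{|y_i|}{\si_i+|y_i-\mu_i|}.
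\]
Since $|y_i|\le|\mu_i|+|y_i-\mu_i|$, we have
\begin{equation}\label{eq:w}
w_i\le Z\quad\text{always},\qquad w_i\le2\quad\text{if }|y_i|\ge2R.
\end{equation}
We also use two elementary inequalities. For $z\ge1$, $A>0$ and $u_0\in\Rb$,
\begin{equation}\label{eq:log}
\int_{-A}^A\min(z,1/|u-u_0|)\,du\le2+2\log z+2A.
\end{equation}
For $u,v\ge1$ and $\alpha,\alpha'\ge0$,
\begin{equation}\label{eq:young}
u^\alpha v^{\alpha'}\le u^\ka+v^\delta\qquad\text{if }\alpha/\ka+\alpha'/\delta\le1.
\end{equation}

The first lemma reduces robustness to the boundedness of an integral.

\begin{lem}\label{lem:crit}
Let $\ep>0$ and $R_0\ge1$, and put
\[
T_\ep(y_\Lc)=\int_{R>R_0}R^\ep\prod_{i\in\Lc}w_i\,dQ.
\]
If $T_\ep$ is bounded along a sequence with $\min_{i\in\Lc}|y_i|\to\infty$, then $D\to1$ along that sequence.
\end{lem}

\noindent{\bf Proof.}\ \
By Lemma \ref{lem:f}, $\prod r_i\to1$ pointwise, and eventually $\prod r_i\le CR^{\ep/2}\prod w_i$ for all $\theta$.
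Let $A>R_0$.
By (\ref{eq:w}) and bounded convergence, $\int_{R\le A}\prod r_i\,dQ\to Q(R\le A)$.
The integral over $\{R>A\}$ is at most $CA^{-\ep/2}T_\ep$, with $C$ independent of $A$.
Let $A\to\infty$.
\epf

The second lemma is proved in the Appendix.

\begin{lem}\label{lem:tame}
Let $\Theta\subset\Rb^d$, let $\mu_i,\si_i$ $(i\in\Lc)$ and $g\colon\Theta\to[0,\infty)$ be definable, and assume {\rm(\ref{eq:tame})}.
Let $U$ be either $Z$ or $R$, and suppose that $\int U^\ka g\,d\theta<\infty$ for some $\ka>0$.
Then there are $\ep>0$ and a definable set $E\subset\Rb^\Lc\times\Bb$ such that
\[
T_\ep^g(y_\Lc)=\int R^\ep\Big(\prod_{i\in\Lc}w_i\Big)g\,d\theta
\]
satisfies $\limsup_{\om\to\infty}T^g_\ep(a+\om b)<\infty$ for all $(a,b)\notin E$, and the following hold.
\begin{itemize}
\item[\rm(i)] If $U=Z$, each $E_a=\{b:(a,b)\in E\}$ is a definable cone of dimension at most $\ell-\ka$.
\item[\rm(ii)] If $U=R$, the set $E^*$ of those $b$ for which $\{a:(a,b)\in E\}$ is not null is a definable cone of dimension at most $\ell-\ka$.
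\end{itemize}
\end{lem}

We begin with the general theorem.
Integrating against a Frostman measure, as in part (i), is a standard way to bound an exceptional set; see Kaufman (1968) and Mattila (1995).

\pf{Proof of Theorem \ref{thm:dim}}
\emph{Part} (i).
If $\ka>\ell$, then $R^\ep\prod w_i\le R^\ep Z^\ell\le R^\delta+Z^\ka$ for small $\ep$.
So $T_\ep$ is bounded, and Lemma \ref{lem:crit} gives uniform robustness.
If $\ka\le1$, there is nothing to prove.

Let $1<\ka\le\ell$. Fix $a$ and $s\in(\ell+1-\ka,\ell]$.
Choose $\ka'\in(\ell+1-s,\ka)$ and $\ep>0$ with $\ka'/\ka+2\ep/\delta\le1$.
By Lemma \ref{lem:crit}, $B_a$ is contained in
\[
G=\{b\in\Bb:\limsup_{\om\to\infty}T_\ep(a+\om b)=\infty\}.
\]
By Fatou's lemma $T_\ep$ is lower semicontinuous.
So the sets $\{b:\sup_{\om\ge j}T_\ep(a+\om b)\le j\}$, $j\in\mathbb N$, are closed in $\Bb$, and $G$ is Borel.

Suppose that $G$ has positive $s$-dimensional Hausdorff measure.
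Frostman's lemma (Mattila, 1995, Theorem 8.8) then gives a nonzero finite measure $\tau$, with compact support in $G$, under which each ball of radius $r$ has mass at most $r^s$.
Choose $\om_0\ge1$ and $c_1,C_1>0$ such that $c_1\om\le|y_i|\le C_1\om$ for $i\in\Lc$, $\om\ge\om_0$ and $b\in\operatorname{supp}\tau$.
We claim that for every $\theta$,
\begin{equation}\label{eq:max}
\int\sup_{\om\ge\om_0}\prod_{i\in\Lc}w_i\;\tau(db)\le C(1+\log R)\,Z^{\ell+1-s}(1+\log Z)^\ell.
\end{equation}

For $\om\ge2R/c_1$ the product is at most $2^\ell$.
The remaining values of $\om$ are covered by at most $CZ(1+\log R)$ intervals $[\om',\om'(1+1/Z)]$ with $\om'\ge\om_0$.
Fix one of them and put $v_i=(\mu_i-a_i)/\om'$.
For $\om$ in this interval and $b\in\operatorname{supp}\tau$,
\[
|y_i-\mu_i|\ge\om'|b_i-v_i|-C\om'/Z,\qquad \si_i+|y_i-\mu_i|\ge|y_i|/Z\ge c_1\om'/Z.
\]
Together these give $\om'(1/Z+|b_i-v_i|)\le C(\si_i+|y_i-\mu_i|)$.
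Hence on the whole interval
\[
\prod_{i\in\Lc}w_i\le CF(b),\qquad F(b)=\prod_{i\in\Lc}\frac1{1/Z+|b_i-v_i|}.
\]
Partition $\Rb^\Lc$ into cubes of side $1/Z$.
On each cube $F$ varies by a factor of at most $2^\ell$, and the $\tau$-mass of the cube is at most $CZ^{\ell-s}$ times its volume.
The cubes meeting $\operatorname{supp}\tau$ lie in a fixed box.
So (\ref{eq:log}) gives $\int F\,d\tau\le CZ^{\ell-s}(1+\log Z)^\ell$, and summing over the intervals proves (\ref{eq:max}).

By (\ref{eq:max}), Tonelli's theorem and (\ref{eq:young}),
\[
\int\sup_{\om\ge\om_0}T_\ep(a+\om b)\,\tau(db)\le C\int_{R>R_0}R^{2\ep}Z^{\ka'}\,dQ<\infty.
\]
This is impossible, because the integrand on the left is infinite on $G$.
Thus $\dim B_a\le s$, and we let $s\downarrow\ell+1-\ka$.

\emph{Parts} (ii) \emph{and} (iii).
Since $T_\ep\le T_\ep^g$, Lemmas \ref{lem:crit} and \ref{lem:tame} give $B_a\subset E_a$ and $B^*\subset E^*$.
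This proves the dimension bounds.

It remains to prove uniform robustness in (ii) when $\ka>\ell-1$.
Fix $i_0\in\Lc$ and $\ep\in(0,1]$ with $(\ell-1)/\ka+(\ell+2)\ep/\delta\le1$, and let $g'=R^\ep Z^{\ell-1}g$.
Let $V'$ be formed as in (\ref{eq:tame}) from $g'$ and the single index $i_0$.
Then $V'\le V^{\ell+1}$, so by (\ref{eq:young})
\[
\int(V')^\ep g'\,d\theta\le\int V^{(\ell+2)\ep}Z^{\ell-1}g\,d\theta<\infty.
\]
Apply Lemma \ref{lem:tame}(i) to $\{i_0\}$ and $g'$, with $a=0$ and with $\ep$ in place of $\ka$ and $\delta$.
The resulting cone has dimension less than one and is therefore empty.
So $\int w_{i_0}g'\,d\theta$ stays bounded as $y_{i_0}\to\pm\infty$.
By (\ref{eq:w}), this integral dominates $T_\ep(y_\Lc)$ whatever the other outliers are, and Lemma \ref{lem:crit} applies.
\epf

\pf{Proof of Theorem \ref{thm:main}}
The prior is proper, so $Q$ is proper for almost every $y_\Kc$.

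\emph{Step 1: a definable substitute for the prior.}
The marginal prior of $\si$ is arbitrary, so we smooth it.
Let $t=\max(\si,|\be_1|,\dots,|\be_p|)$.
Fix $t_0\ge1$; we take $t_0=1$ in Step 2 and $t_0$ large in Step 3.
Since $R\le C(1+t)^C$, there is $R_0$ such that $R>R_0$ implies $t\ge t_0$.
For $J\subset I$, put
\[
h_J=1(t\ge t_0)\prod_{k=1}^p\frac{\si^\nu}{(\si+|\be_k|)^{1+\nu}}\prod_{i\in J}\frac1{\si+|y_i-\mu_i|},\qquad
g_J=\frac{h_J}{\si(1+\si)^\rho},
\]
and let $g=g_\Kc$, a definable function.

The function $F=R^\ep h_\Kc\prod_{i\in\Lc}w_i$ satisfies $F(\be,\si)\le CF(\be,s)$ for $\si\le s\le2\si$.
Hence $F(\be,\si)\le C\int_\si^{2\si}F(\be,s)\,ds/s$.
By (\ref{eq:prior}), Lemma \ref{lem:f}(ii) and Markov's inequality, for every $\ep>0$,
\begin{equation}\label{eq:compare}
T_\ep(y_\Lc)\le C\iint F(\be,s)\,\Pi(\si\ge s/2)\,\frac{ds}{s}\,d\be\le CT_\ep^g(y_\Lc).
\end{equation}
So whenever Lemma \ref{lem:tame} applies to $g$, we get $B_a\subset E_a$ and $B^*\subset E^*$.
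Let $W=\max(t,1/\si)$.
On $\{t\ge1\}$ we have $V\le CW^C$, so (\ref{eq:tame}) holds as soon as $\int W^\eta g\,d\theta<\infty$ for some $\eta>0$.

\emph{Step 2: parts} (i) \emph{and} (ii).
Let $0<3\eta<\min(\nu,\rho)$.
If $t\ge1$ and $\si<1$, then some $|\be_k|\ge1$.
Therefore $W\le(1+\si)\prod_k(1+|\be_k|/\si)$ on $\{t\ge1\}$.
Also $W^{-1}\le\min(1,\si)$ there.
Writing $W^{2\eta}=W^{3\eta}W^{-\eta}$ and substituting $u_k=\be_k/\si$, we obtain
\begin{equation}\label{eq:W}
\int W^{2\eta}g_\emptyset\,d\theta\le\int_0^\infty\frac{\min(1,\si)^\eta}{\si(1+\si)^{\rho-3\eta}}\,d\si\;\Big\{\int_\Rb\frac{du}{(1+|u|)^{1+\nu-3\eta}}\Big\}^p<\infty.
\end{equation}

For fixed $A\ge1$ and $i\in\Kc$,
\[
\int_{-A}^A\frac{dy_i}{\si+|y_i-\mu_i|}\le\frac{C(1+\log W)}{1+\si+|\mu_i|}.
\]
Indeed, if $\si+|\mu_i|\ge2A$ the integrand is at most $2/(\si+|\mu_i|)$, and otherwise (\ref{eq:log}) applies with $z=W$.
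Condition (\ref{eq:control}) and $\ka_0\le|\Kc|$ give $R^{\ka_0}\le C\prod_{i\in\Kc}(1+\si+|\mu_i|)$.
By (\ref{eq:W}), it follows that
\[
\int_{[-A,A]^\Kc}\int W^\eta R^{\ka_0}g\,d\theta\,dy_\Kc\le C\int W^\eta(1+\log W)^{|\Kc|}g_\emptyset\,d\theta<\infty.
\]
As $A$ is arbitrary, there is $\delta>0$ such that $\int V^\delta R^{\ka_0}g\,d\theta<\infty$ for almost every $y_\Kc$.
The value $\ka_0=0$ is always allowed, so Lemma \ref{lem:tame}(i) with $\ka=\delta$ proves (i).
Lemma \ref{lem:tame}(ii) with $\ka=\ka_0+\delta$ proves (ii).

\emph{Step 3: parts} (iii) \emph{and} (iv).
Here we count small residuals as in Gagnon et al.\ (2020), and treat the prior as $p$ further observations as in Hamura (2023).
Put $x_{-k}=e_k$ and $y_{-k}=b_{-k}=0$ for $k=1,\dots,p$, and put $a_j=y_j$ for $j\notin\Lc$.
Let $J=\Kc$; under (G1) and (G2), we also allow $J=I$.
Write $\hat J=J\cup\{-1,\dots,-p\}$ and $\Delta_j=\si+|y_j-x_j^\top\be|$.

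Among any $p+1$ indices in $\hat J$ there is one with $|x_j^\top\be-b_j\om|\ge c\|\be\|$.
If none of the indices is in $\Lc$, this holds because their $x_j$ span $\Rb^p$.
Otherwise it holds by (G2).
For that index, $\Delta_j\ge\si+c\|\be\|-|a_j|$.
So if $t_0$ is large enough, then for $t\ge t_0$ and all $\om$, at most $p$ of the numbers $\Delta_j$ $(j\in\hat J)$ are smaller than $ct$.
Moreover, $\Delta_{-k}\ge\si$ for all $k$, and $\Delta_{-k}\ge t$ for some $k$.
Consequently, on a shell $u\le t<2u$ with $u\ge1$,
\[
h_J\le\Big(\frac\si t\Big)^\nu\,1(t\ge t_0)\prod_{j\in\hat J}\frac1{\Delta_j}\le C\Big(\frac\si u\Big)^\nu u^{-|J|}\sum_{S\subset\hat J,\ |S|=p}\ \prod_{j\in S}\frac1{\Delta_j}.
\]
In the coordinates $(x_j^\top\be)_{j\in S}$, the cube $[-2u,2u]^p$ lies in a box of side $Cu$.
So each of the last products has integral at most $C\{1+\log(2u/\si)\}^p$ over that cube.
For $0<\eta<\alpha<\min(\nu,\rho)$ we conclude that, uniformly in $u$ and $\om$,
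\begin{equation}\label{eq:shell}
\int_{u\le t<2u}\max(1,1/\si)^\eta g_J\,d\theta\le Cu^{-|J|-\alpha}\int_0^\infty\frac{\si^{\alpha-1}\max(1,1/\si)^\eta}{(1+\si)^\rho}\,d\si\le Cu^{-|J|-\alpha}.
\end{equation}

On $\{t\ge1\}$ we now have $R\le Ct$ and $W\le t\max(1,1/\si)$.
Summing (\ref{eq:shell}) for $J=\Kc$ over $u=1,2,4,\dots$ shows that $\int W^\eta g\,d\theta<\infty$, and that $\int R^\ka g\,d\theta<\infty$ for all $\ka<|\Kc|+\min(\nu,\rho)$.
The dimension of a nonempty definable set is an integer, so Lemma \ref{lem:tame}(ii), with $\ka$ close enough to this bound, proves (iii).

For (iv), take $0<\ep<\alpha$ and $\om$ large.
The region where $2R\le\min_{i\in\Lc}|y_i|$ contributes at most $2^\ell\int R^\ep g\,d\theta<\infty$ to $T_\ep^g$.
Elsewhere $t\ge c\om$, so that
\[
R^\ep g\prod_{i\in\Lc}w_i=R^\ep g_I\prod_{i\in\Lc}|y_i|\le Ct^{\ep+\ell}g_I.
\]
By (\ref{eq:shell}) for $J=I$, the integral of the right side is at most $C\sum_{j\ge0}2^{j(\ep-|\Kc|-\alpha)}<\infty$.
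Thus $T_\ep^g(a+\om b)$ is bounded, and (iv) follows from (\ref{eq:compare}) and Lemma \ref{lem:crit}.
\epf

\pf{Proof of Theorem \ref{thm:sharp}}
Let $b\in\Bb$, and suppose that along a sequence $\om\to\infty$,
\begin{equation}\label{eq:mass}
Q\big(|\mu_i-\om b_i|\le C\text{ and }1\le\si_i\le2\text{ for all }i\in\Lc\big)\ge c\,\om^{-\ell}(\log\om)^{-1-\gamma/2}.
\end{equation}
For any fixed $a$, we have $r_i\ge c\,\om(\log\om)^{1+\gamma}$ on this event when $\om$ is large.
So $D(a+\om b)\to\infty$ along the sequence, and $b$ belongs to every $B_a$ and to $B^*$.
In (i) and (ii) we take $\theta=\be$, $\mu_i=x_i^\top\be$, $\si_i=1$, and $x_i=0$ for $i\in\Kc$.
Then $Q=\Pi$ and $Z=R$.

(i) Let $p=\ell$, $(\mu_i)_{i\in\Lc}=\be$ and $s=\ell-\ka\in[0,\ell-1]$.
Take a compact set $\Gamma\subset\{1\}\times[1,2]^{\ell-1}$ of dimension $s$ that, for each $j\ge1$, is covered by at most $C2^{js}$ balls of radius $2^{-j}$ centred in $\Gamma$.
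A point, a product of equal self-similar Cantor sets, or the whole cube will do.
For each $j$ and each such centre $v$, spread mass $2^{-j\ell}j^{-1-\gamma/2}$ uniformly over the unit ball around $2^jv$.
The integral of $R^\ka$ against the resulting measure is at most
\[
C\sum_{j\ge1}2^{j(s-\ell+\ka)}j^{-1-\gamma/2}=C\sum_{j\ge1}j^{-1-\gamma/2}<\infty.
\]
Normalize the measure to obtain $\Pi$.
Each $b\in\Gamma$ satisfies (\ref{eq:mass}) along $\om=2^j$.
So $B_a$ contains $\{ub:1\le u\le2,\ b\in\Gamma\}$.
This is a bi-Lipschitz image of $[1,2]\times\Gamma$, and it has dimension at least $s+1$.
Theorem \ref{thm:dim}(i) gives the opposite inequality.

(ii) Let $p=\lfloor\ell-\ka\rfloor$, so that $1\le p\le\ell-1$.
Let the matrix $X_\Lc$ with rows $x_i^\top$ $(i\in\Lc)$ have rank $p$ and no zero row.
Let $\Pi$ have density
\[
g(\be)\propto(2+\|\be\|)^{-\ell}\{\log(2+\|\be\|)\}^{-1-\gamma/2}.
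\]
This density is bounded and definable, and it has a finite moment of order $\ell-p\ge\ka$.
So the model is tame and has the stated moments.
The unit ball around $\om v$ shows that (\ref{eq:mass}) holds for every $b=X_\Lc v\in\Bb$.
These vectors form a set of dimension $p$, and Theorem \ref{thm:dim} gives the matching upper bounds.

(iii) Let $\si$ be uniform on $[1,2]$, and let $p(\be|\si)$ be proportional to the bound in (\ref{eq:prior}), with $\nu<1/p$.
If $v\in\Rb^p$ has $m$ nonzero coordinates, then for large $\om$
\[
Q(\|\be-\om v\|\le1)\ge c\,\om^{-m(1+\nu)-|\Kc|}(\log\om)^{-(1+\gamma)|\Kc|}.
\]
Since $m\nu<1$, (\ref{eq:mass}) holds for $b=X_\Lc v\in\Bb$ whenever $m\le\ell-|\Kc|-1$.
By (G1) we have $X_\Lc e_1\in\Bb$, so $B^*\ne\emptyset$.
If $p=\ell-|\Kc|-1$, every $v$ with $X_\Lc v\in\Bb$ qualifies and $X_\Lc$ has rank $p$.
Hence $\dim B^*\ge p$, and equality follows from Theorem \ref{thm:main}(iii).

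(iv) Let $\si$ have density proportional to $\si^{-5/6}$ on $(0,1)$, and let $p(\be|\si)$ be proportional to the bound in (\ref{eq:prior}) with $\nu=1/3$.
Let the outlier take a value $y$ with $\cos y=1$; in this paragraph constants may depend on $y$.
If $|\be-y|\le\si^{1/3}$, then $|\mu_i(\be)-y|\le|\be-y|^3/6\le\si$.
On this set the outlier has likelihood at least $c/\si$, each other observation has likelihood at least $c\{\log(e/\si)\}^{-1-\gamma}$, and $p(\be|\si)\ge c\si^{1/3}$.
Therefore
\[
D(y)\ge c\int_0^1\si^{-7/6}\{\log(e/\si)\}^{-(1+\gamma)|\Kc|}\,d\si=\infty.
\]
Every path $a+\om b$ passes through such values $y$ for arbitrarily large $\om$.
\epf

\section{Appendix. Proof of Lemma \ref{lem:tame}}
In the proof of Theorem \ref{thm:dim}(i), the supremum over $\om$ cost one power of $Z$.
We could avoid that cost if $T_\ep^g(a+\om b)$ were known not to oscillate.
Integration need not preserve definability, however, and the known description of integrals of subanalytic functions (Cluckers and Miller, 2011) does not cover integrands such as ours.
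Instead we place a definable function between the integral and an $L^q$ norm, by iterating the classical inclusions $L^q\subset L^{q,\infty}\subset L^1$ on a probability space.

Let $P$ be the probability measure on $\Rb$ with density $(1+|u|)^{-2}/2$, and let $\varphi$ be the density of the product measure $P^d$.

\begin{lem}\label{lem:sand}
Let $q>1$ and let $H\colon\Rb^d\times\Rb^m\to[0,\infty]$ be definable.
There is a definable $N\colon\Rb^m\to[0,\infty]$ such that for all $z$,
\[
\Big(\frac{q-1}q\Big)^d\int H(\theta,z)\,P^d(d\theta)\le N(z)\le\Big\{\int H(\theta,z)^q\,P^d(d\theta)\Big\}^{1/q}.
\]
\end{lem}

\noindent{\bf Proof.}\ \
For $d=1$, put
\[
N(z)=\sup_{s>0}\,s\,P\{\theta:H(\theta,z)>s\}^{1/q}.
\]
By (D1) and (D2), the set in braces is a union of a bounded number of points and intervals, whose endpoints are definable functions of $(s,z)$.
The distribution function of $P$ is piecewise rational.
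So the probability is a definable function of $(s,z)$, and $N$ is definable.
The upper bound is Markov's inequality.
The lower bound follows from
\[
\int H\,dP=\int_0^\infty P(H>s)\,ds\le\int_0^\infty\min\{1,(N/s)^q\}\,ds=\frac q{q-1}N.
\]
For $d>1$, apply this to the last coordinate of $\theta$, with the others as parameters.
Then apply the case $d-1$ to the resulting function, and combine the inequalities by Tonelli's theorem.
\epf

\pf{Proof of Lemma \ref{lem:tame}}
Let $j$ be the largest integer strictly smaller than $\ka$.
Choose $\ep>0$ with $j/\ka+3\ep/\delta\le1$. By (\ref{eq:young}),
\begin{equation}\label{eq:fin}
\int U^jV^{3\ep}g\,d\theta<\infty.
\end{equation}
Define $H(\theta,y_\Lc)=R^\ep(\prod_{i\in\Lc}w_i)g/\varphi$ on $\Theta$, and $H=0$ off $\Theta$.
This function is definable.
By (\ref{eq:w}) and $1/\varphi\le CV^{2d}$, it satisfies $H\le CV^{\ep+\ell+1+2d}$.
Define $q>1$ by $(q-1)(\ep+\ell+1+2d)=\ep$, so that $H^{q-1}\le CV^\ep$.
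Lemma \ref{lem:sand} gives a definable function $N$ such that for all $y_\Lc$,
\begin{equation}\label{eq:N}
T_\ep^g(y_\Lc)\le CN(y_\Lc),\qquad N(y_\Lc)^q\le C\int V^{2\ep}\Big(\prod_{i\in\Lc}w_i\Big)g\,d\theta.
\end{equation}

Let
\[
E=\{(a,b)\in\Rb^\Lc\times\Bb:N(a+\om b)\to\infty\text{ as }\om\to\infty\}.
\]
This set is definable and invariant under positive scaling of $b$.
If $(a,b)\notin E$, then $N(a+\om b)$ has a finite limit by (D2), so $T_\ep^g(a+\om b)$ is eventually bounded.
By (D3), a definable set fails to be null exactly when it has interior points.
Hence $E_a$ and $E^*$ are definable cones.

Suppose that the cone in question, $E_a$ in (i) or $E^*$ in (ii), is nonempty and has dimension $m>\ell-\ka$.
Then $m\ge1$ and $\ell-m\le j$.
By (D3), there are a set $S\subset\Lc$ with $|S|=m$, a nondegenerate compact box $\Lambda\subset\Rb^S$, and a continuous map $u\mapsto b(u)$ from $\Lambda$ into the cone, with $b_i(u)=u_i$ for $i\in S$.
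Put $y_\Lc=a+\om b(u)$, where $\om\ge1$ and $a$ lies in a bounded set.
For $i\in S$ we have $|y_i|\le C\om$, and therefore
\begin{equation}\label{eq:S}
w_i\le C\min\Big(Z,\frac1{|u_i-(\mu_i-a_i)/\om|}\Big).
\end{equation}

(i) Use $w_i\le Z$ for $i\notin S$. By (\ref{eq:S}) and (\ref{eq:log}),
\[
\int_\Lambda\prod_{i\in\Lc}w_i\,du\le CZ^{\ell-m}(1+\log Z)^m\le CZ^jV^\ep.
\]
By (\ref{eq:N}) and (\ref{eq:fin}), $\int_\Lambda N(a+\om b(u))^q\,du$ is bounded for $\om\ge1$.
But the integrand tends to infinity at every $u\in\Lambda$, which contradicts Fatou's lemma.

(ii) For every $u\in\Lambda$, the set $\{a:(a,b(u))\in E\}$ has positive measure.
So for some $A>0$ the Borel set
\[
G=\{(a,u)\in[-A,A]^\Lc\times\Lambda:(a,b(u))\in E\}
\]
has positive measure.
Considering the cases $|y_i|\ge2R$ and $|y_i|<2R$ separately and using (\ref{eq:w}), we get
\[
w_i\le2+2R\min(Z,1/|y_i-\mu_i|).
\]
By (\ref{eq:log}), it follows that $\int_{-A}^Aw_i\,da_i\le CR(1+\log Z)$, uniformly in $u$ and $\om$.
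Integrate first over $a_i$ for $i\notin S$, then over $u$ using (\ref{eq:S}), and last over $a_i$ for $i\in S$. This gives
\[
\int_{[-A,A]^\Lc\times\Lambda}\ \prod_{i\in\Lc}w_i\,d(a,u)\le CR^{\ell-m}(1+\log Z)^\ell\le CR^jV^\ep.
\]
By (\ref{eq:N}) and (\ref{eq:fin}), $\int_GN(a+\om b(u))^q\,d(a,u)$ is bounded for $\om\ge1$.
The integrand tends to infinity on $G$, and Fatou's lemma again gives a contradiction.
\epf

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). {\it Regular Variation}. Cambridge University Press.
\item Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. {\it Duke Math. J.} {\bf156}, 311--348.
\item Dawid, A. P. (1973). Posterior expectations for large observations. {\it Biometrika} {\bf60}, 664--667.
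\item Desgagn\'e, A. (2015). Robustness to outliers in location-scale parameter model using log-regularly varying distributions. {\it Ann. Statist.} {\bf43}, 1568--1595.
\item van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.
\item Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. {\it Bayesian Anal.} {\bf15}, 389--414.
\item Hamura, Y. (2023). A simple proof of posterior robustness. arXiv:2301.06099.
\item Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. {\it Comput. Statist. Data Anal.} {\bf173}, 107517.
\item Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.
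\item Hamura, Y., Irie, K. and Sugasawa, S. (2025). Outlier-robust Bayesian multivariate analysis with correlation-intact sandwich mixture. arXiv:2508.18004.
\item Kaufman, R. (1968). On Hausdorff dimension of projections. {\it Mathematika} {\bf15}, 153--155.
\item Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. {\it J. Roy. Statist. Soc. B} {\bf41}, 358--367.
\item O'Hagan, A. and Pericchi, L. (2012). Bayesian heavy-tailed models and conflict resolution: a review. {\it Braz. J. Probab. Stat.} {\bf26}, 372--401.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\it J. Amer. Math. Soc.} {\bf9}, 1051--1094.
\end{list}

\newpage
\setcounter{section}{0}
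\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Properties of the Error Density}
Part (i) below is the invariance property behind the theory of Desgagn\'e (2015).
Part (iii) is a bound that holds at all parameter values, near to the outlier or far from it.

\begin{lem}\label{lem:f}
Let $f$ be as in Section \ref{sec:conditions}. For $y,\mu\in\Rb$ and $\si>0$, put
\[
r=\frac{f((y-\mu)/\si)}{\si f(y)},\qquad w=\frac{|y|}{\si+|y-\mu|},\qquad R=\max(1,|\mu|,\si).
\]
\begin{itemize}
\item[\rm(i)] For fixed $(\mu,\si)$, $r\to1$ as $|y|\to\infty$.
\item[\rm(ii)] $f((y-\mu)/\si)/\si\le C/(\si+|y-\mu|)$ for all $y,\mu,\si$.
\item[\rm(iii)] For each $\eta>0$ there are $C,z_1>0$ such that $r\le CR^\eta w$ for all $\mu,\si$ and all $|y|\ge z_1$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}\ \
By (\ref{eq:dec}), $\lambda_\pm$ are bounded on $[z_0,\infty)$.
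As $f$ is bounded, $f(z)\le C/(1+|z|)$, which gives (ii).

For the other parts we may assume $y>0$, by reflection, and we write $\lambda=\lambda_+$.
If $y>\mu$, then
\[
r=\frac y{y-\mu}\,\frac{\lambda((y-\mu)/\si)}{\lambda(y)}.
\]
Now $\lambda(uy)/\lambda(y)\to1$ uniformly for $u$ in compact subsets of $(0,\infty)$ (Bingham et al., 1987, Theorem 1.2.1). This proves (i).

By Potter's bound (Bingham et al., 1987, Theorem 1.5.6), there is $z_1\ge\max(1,z_0)$ such that $\lambda(u)\le2(v/u)^\eta\lambda(v)$ for $v\ge u\ge z_1$.
Suppose first that $y\ge2z_1R$.
Then $y-\mu\ge y/2$, $w\ge1/2$ and $(y-\mu)/\si\ge y/(2R)\ge z_1$.
So by (\ref{eq:dec}),
\[
r\le C\,\frac{\lambda(y/(2R))}{\lambda(y)}\le CR^\eta\le CR^\eta w.
\]
Suppose next that $z_1\le y<2z_1R$.
Then $\lambda(y)\ge\lambda(z_1)(2R)^{-\eta}/2$, and (ii) gives $r\le Cw/\lambda(y)\le CR^\eta w$.
\epf

\end{document}
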